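\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={16.4 true cm, 21.0 true cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A short convergence proof for the three-term Polak-Ribi\`{e}re-Polyak conjugate gradient method in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the global convergence theorem of Lin and Du for their three-term Polak-Ribi\`{e}re-Polyak conjugate gradient method in vector optimization. The usual proofs of such theorems estimate sums and products over blocks of iterations. We use one inequality between consecutive iterations instead: if convergence fails, then the potential $\ln\|d^k\|-C\langle x^k,d^k/\|d^k\|\rangle$ is bounded below, yet it eventually drops by a fixed amount at every step. The proof does not need a finitely generated cone, and a small modification also removes the Lipschitz assumption on the Jacobian.
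\end{abstract}

\section{Introduction}

A conjugate gradient (CG) method minimizes a smooth function $F:\mathbf{R}^n\to\mathbf{R}$ by taking steps $x^{k+1}=x^k+\alpha_kd^k$ along the directions
$$d^0=-\nabla F(x^0),\qquad d^k=-\nabla F(x^k)+\beta_kd^{k-1}\quad\text{for } k\ge1.$$
The Polak-Ribi\`{e}re-Polyak (PRP) method \cite{PR,Pol} uses the parameter
$$\beta_k^{PRP}=\frac{\langle\nabla F(x^k),\nabla F(x^k)-\nabla F(x^{k-1})\rangle}{\|\nabla F(x^{k-1})\|^2}.$$
Powell \cite{Pow} showed that this choice can fail on nonconvex functions. Gilbert and Nocedal \cite{Gil} proved convergence for the truncated parameter $\max\{0,\beta_k^{PRP}\}$, assuming Wolfe steps and sufficient descent. The three-term methods and their relatives \cite{Zha,Che,Nar} add a correction to $d^k$ that makes sufficient descent automatic.

In vector optimization, objective values are compared through an ordering cone, and the steepest descent direction $\vartheta(x)$ of \cite{Dru} takes the place of $-\nabla F(x)$. Lucambio P\'{e}rez and Prudente \cite{Luc} carried the classical CG methods over to this setting. Lin and Du \cite{LD} then introduced a three-term PRP method, called TT-PRP. Their main theorem \cite[Theorem 4.4]{LD} states that $\liminf_{k\to\infty}\|\vartheta(x^k)\|=0$ when the cone is finitely generated, the level set is bounded and the Jacobian is Lipschitz continuous.

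The proofs known to us for truncated PRP methods of this kind follow the scheme of \cite[Section 4]{Gil}. Assuming that convergence fails, one
\begin{enumerate}
\item[(a)] uses the Zoutendijk series to show that the changes of $d^k/\|d^k\|$ are square summable;
\item[(b)] chooses a block length and a starting index, and bounds the distance travelled in each block of iterations;
\item[(c)] expands a recursion for $\|d^k\|^2$ into a sum of products;
\item[(d)] estimates these products block by block and adds up the estimates.
\end{enumerate}
In \cite{Gil}, step (d) is done by counting long and short steps. Hager and Zhang \cite[Theorem 3.2]{HZ}, in the analysis of their own method, use the arithmetic-geometric mean inequality instead. Theirs is the simplest form of the scheme that we know, and it is the form used in \cite{LD}. The counting form appears in \cite{Luc} and in recent work such as \cite{Mon}.

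We keep two observations of Gilbert and Nocedal: if convergence fails, then $\beta_k\ge0$ makes the directions turn slowly, and a short step makes $\beta_k$ small. Our contribution is a more direct way of combining them.
\begin{itemize}
\item Steps (b), (c) and (d) are replaced by the single inequality (\ref{drop}) for a potential function. We have not seen this potential in the literature.
\item Step (a) is replaced by a limit, which follows by taking norms in the recurrence for $d^k$. The third term of the direction contributes only a vanishing error.
\item The theorem of Lin and Du is obtained in full (Theorem \ref{main}), and no auxiliary result is taken from elsewhere without proof. Of its three hypotheses, only the boundedness of the level set turns out to be needed (Theorem \ref{ext}).
\end{itemize}

Sect.~2 fixes the notation. Sect.~3 recalls the direction of \cite{LD} and checks its descent property. Sect.~4 contains the convergence proof, and Sect.~5 collects some remarks.

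\section{Preliminaries}

Let $\Phi:\mathbf{R}^n\to\mathbf{R}^m$ be continuously differentiable, with Jacobian $J\Phi$. Let $E\subset\mathbf{R}^m$ be a closed, convex, pointed cone with nonempty interior, and write $y\preceq_E z$ when $z-y\in E$. The problem is
$$\min_E~\Phi(x),\qquad x\in\mathbf{R}^n.$$
Vectors carry the Euclidean norm and matrices the operator norm.

Fix a compact set $V\subset E^*\setminus\{0\}$ whose convex hull generates the dual cone $E^*:=\{v:\langle v,z\rangle\ge0 \text{ for all } z\in E\}$. Put $\nu:=\max_{v\in V}\|v\|$, so that $\nu=1$ under the usual normalization. As in \cite{Dru}, define
$$\lambda(x,d):=\max_{v\in V}\langle J\Phi(x)d,v\rangle,\qquad
\vartheta(x):=\mathop{\arg\min}_{d\in\mathbf{R}^n}\Big\{\lambda(x,d)+\frac{\|d\|^2}{2}\Big\}.$$
The minimizer exists and is unique by strong convexity. A point $x$ is $E$-Pareto critical if $\lambda(x,d)\ge0$ for all $d$, or equivalently if $\vartheta(x)=0$.

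\begin{lemma}\label{basic}
For all $x,y,d\in\mathbf{R}^n$,
\begin{enumerate}
\item[\rm(i)] $\lambda(x,\cdot)$ is subadditive and positively homogeneous;
\item[\rm(ii)] $|\lambda(x,d)-\lambda(y,d)|\le\nu\|J\Phi(x)-J\Phi(y)\|\,\|d\|$;
\item[\rm(iii)] $-\lambda(x,\vartheta(x))\ge\|\vartheta(x)\|^2/2$ and $\|\vartheta(x)\|\le2\nu\|J\Phi(x)\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Properties (i) and (ii) hold for each function $\langle J\Phi(x)d,v\rangle$ and pass to the maximum over $v$. Comparing the minimizer $\vartheta(x)$ with $d=0$ gives
$\|\vartheta(x)\|^2/2\le-\lambda(x,\vartheta(x))\le\nu\|J\Phi(x)\|\,\|\vartheta(x)\|$, and (iii) follows.
\end{proof}

Fix $0<\rho<\sigma<1$, $\mu\ge0$, and $\xi\in E$ with $0<\langle\xi,v\rangle\le1$ for all $v\in V$.

\begin{definition}[\cite{LD}]\label{wolfe}
A step size $\alpha>0$ from $x$ along $d$ is a generalized Wolfe step if
\begin{gather*}
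\Phi(x+\alpha d)\preceq_E\Phi(x)+\rho\alpha\lambda(x,d)\xi,\\
\sigma\lambda(x,d)\le\lambda(x+\alpha d,d)\le-\mu\lambda(x,d).
\end{gather*}
\end{definition}

\section{The three-term PRP direction}

For noncritical iterates $x^k$, write
$$\vartheta^k:=\vartheta(x^k),\qquad q_k:=-\lambda(x^k,\vartheta^k).$$
Lemma \ref{basic}(iii) gives $q_k\ge\|\vartheta^k\|^2/2>0$. The direction of Lin and Du is $d^0:=\vartheta^0$ and, for $k\ge1$,
\begin{equation}\label{dir}
d^k:=\vartheta^k+\beta_k\bigg(d^{k-1}+\frac{|\lambda(x^k,d^{k-1})|}{q_k}\,\vartheta^k\bigg),
\end{equation}
where
\begin{equation}\label{beta}
\beta_k:=\max\bigg\{0,\ \frac{\lambda(x^{k-1},\vartheta^k)-\lambda(x^k,\vartheta^k)}{q_{k-1}}\bigg\}.
\end{equation}
We have grouped the third term with $d^{k-1}$, as is done for the scalar directions in \cite{Che,Nar}. The following sufficient descent property is \cite[Theorem 3.2]{LD}; we recall its one-line proof.

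\begin{theorem}\label{descent}
The directions satisfy $\lambda(x^k,d^k)\le-q_k$. In particular, $d^k\ne0$.
\end{theorem}
\begin{proof}
Equality holds for $k=0$. For $k\ge1$, Lemma \ref{basic}(i) and $\beta_k\ge0$ give
\[
\lambda(x^k,d^k)\le-q_k+\beta_k\big(\lambda(x^k,d^{k-1})-|\lambda(x^k,d^{k-1})|\big)\le-q_k.\qedhere
\]
\end{proof}

\section{Global convergence}

We study the algorithm of \cite{LD} without any change.

\medskip
\noindent\rule{\linewidth}{1.5pt}
{\bf Algorithm TT-PRP} (Lin and Du)\\[-1mm]
\noindent\rule{\linewidth}{1.5pt}

\noindent{\bf Step 1.} Choose $x^0\in\mathbf{R}^n$ and set $k:=0$.

\noindent{\bf Step 2.} Stop if $\vartheta^k=0$. Otherwise form $d^k$ as in Sect.~3.

\noindent{\bf Step 3.} Find a generalized Wolfe step $\alpha_k$ from $x^k$ along $d^k$.

\noindent{\bf Step 4.} Set $x^{k+1}:=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 2.\\[-1mm]
\noindent\rule{\linewidth}{1.5pt}
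\medskip

The hypotheses of \cite{LD} are the following. We never use the first.
\begin{itemize}
\item[$(H_1)$] $V$ is finite.
\item[$(H_2)$] The level set $\Delta:=\{x:\Phi(x)\preceq_E\Phi(x^0)\}$ lies in a ball $\{x:\|x\|\le M\}$.
\item[$(H_3)$] $J\Phi$ is Lipschitz continuous with constant $L$ on an open set containing $\Delta$.
\end{itemize}

Throughout this section the algorithm is assumed to generate an infinite sequence, so $\vartheta^k\ne0$ for all $k$. Denote the unit direction, the step length and the rate of descent by
$$u^k:=\frac{d^k}{\|d^k\|},\qquad t_k:=\alpha_k\|d^k\|,\qquad \tau_k:=-\lambda(x^k,u^k).$$
Then $x^{k+1}=x^k+t_ku^k$, and $\tau_k>0$ by Theorem \ref{descent}. By homogeneity, the conditions of Definition \ref{wolfe} read
\begin{subequations}
\begin{gather}
\Phi(x^{k+1})\preceq_E\Phi(x^k)-\rho\,t_k\tau_k\,\xi,\label{W1}\\
-\sigma\tau_k\le\lambda(x^{k+1},u^k)\le\mu\tau_k.\label{W2}
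\end{gather}
\end{subequations}
By (\ref{W1}), every iterate lies in $\Delta$. Under $(H_2)$, the sequences $\{\Phi(x^k)\}$ and $\{J\Phi(x^k)\}$ are therefore bounded, and Lemma \ref{basic}(iii) gives $\theta>0$ with $\|\vartheta^k\|\le\theta$ for all $k$.

The first lemma is the classical argument of Wolfe and Zoutendijk \cite{Wol,Zou}, of which we need only the limit form.

\begin{lemma}\label{slope}
Under $(H_2)$ and $(H_3)$, we have $\tau_k\to0$.
\end{lemma}
\begin{proof}
Fix $v\in V$. By (\ref{W1}), the bounded sequence $\langle\Phi(x^k),v\rangle$ decreases by at least $\rho\langle\xi,v\rangle t_k\tau_k$ at step $k$. Hence $t_k\tau_k\to0$. By (\ref{W2}), Lemma \ref{basic}(ii) and $(H_3)$,
\begin{equation}\label{curv}
(1-\sigma)\tau_k\le\lambda(x^{k+1},u^k)-\lambda(x^k,u^k)\le\nu Lt_k.
\end{equation}
Thus $(1-\sigma)\tau_k^2\le\nu Lt_k\tau_k\to0$.
\end{proof}

Since no $\vartheta^k$ vanishes, $\liminf_{k\to\infty}\|\vartheta^k\|>0$ is equivalent to the following statement, which we shall refute.
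\begin{itemize}
\item[$(H_4)$] For some $\eta>0$, we have $\|\vartheta^k\|\ge\eta$ for all $k\ge0$.
\end{itemize}

\begin{lemma}\label{turn}
Under $(H_2)$--$(H_4)$, we have
$$\|d^k\|\to\infty,\qquad r_k:=\beta_k\frac{\|d^{k-1}\|}{\|d^k\|}\to1,\qquad u^k-u^{k-1}\to0.$$
\end{lemma}
\begin{proof}
Theorem \ref{descent} gives $\tau_k\|d^k\|\ge q_k\ge\eta^2/2$. As $\tau_k\to0$, the first limit follows. Dividing (\ref{dir}) by $\|d^k\|$, we get
\begin{equation}\label{unit}
u^k-\frac{\vartheta^k}{\|d^k\|}=r_k\bigg(u^{k-1}+\frac{|\lambda(x^k,u^{k-1})|}{q_k}\,\vartheta^k\bigg).
\end{equation}
Here $\vartheta^k$ and $1/q_k$ are bounded, and $\lambda(x^k,u^{k-1})\to0$ by (\ref{W2}). So (\ref{unit}) has the form
$$u^k+o(1)=r_k\big(u^{k-1}+o(1)\big).$$
Since $r_k\ge0$ and $\|u^k\|=\|u^{k-1}\|=1$, taking norms gives $r_k\to1$. The same equation then gives $u^k-u^{k-1}\to0$.
\end{proof}

We can now prove \cite[Theorem 4.4]{LD}.

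\begin{theorem}\label{main}
Let $(H_2)$ and $(H_3)$ hold. Then every infinite sequence $\{x^k\}$ generated by Algorithm TT-PRP satisfies
$$\liminf_{k\to\infty}\|\vartheta(x^k)\|=0.$$
\end{theorem}
\begin{proof}
Assume $(H_4)$ and put $C:=4\nu L\theta/\eta^2$. For large $k$, Lemma \ref{turn} gives $r_k\ge1/2$. Then (\ref{beta}), Lemma \ref{basic}(ii) and $(H_3)$ yield
\begin{equation}\label{ratio}
\frac{\|d^k\|}{\|d^{k-1}\|}\le2\beta_k\le\frac{4\nu\theta}{\eta^2}\,\|J\Phi(x^k)-J\Phi(x^{k-1})\|\le Ct_{k-1}.
\end{equation}
Since $x^k-x^{k-1}=t_{k-1}u^{k-1}$, we also have
\begin{equation}\label{advance}
\langle x^k,u^k\rangle-\langle x^{k-1},u^{k-1}\rangle=t_{k-1}+\langle x^k,u^k-u^{k-1}\rangle.
\end{equation}
Define the potential
$$P_k:=\ln\|d^k\|-C\langle x^k,u^k\rangle.$$
By (\ref{ratio}), (\ref{advance}) and the inequality $\ln s\le s-1$, for large $k$,
\begin{equation}\label{drop}
\begin{aligned}
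P_k-P_{k-1}&\le(Ct_{k-1}-1)-Ct_{k-1}+CM\|u^k-u^{k-1}\|\\
&=-1+CM\|u^k-u^{k-1}\|.
\end{aligned}
\end{equation}
The right-hand side tends to $-1$ by Lemma \ref{turn}, so $P_k\to-\infty$. But the same lemma gives $P_k\ge\ln\|d^k\|-CM\to+\infty$, a contradiction.
\end{proof}

This completes the proof of the theorem of Lin and Du. The constant $-1$ in (\ref{drop}) leaves room for a stronger statement.

\begin{theorem}\label{ext}
Theorem \ref{main} remains true without $(H_3)$.
\end{theorem}
\begin{proof}
The map $J\Phi$ is bounded and uniformly continuous on the ball $\|x\|\le M$. Using uniform continuity for short steps and boundedness for the others, we find for each $\varepsilon>0$ a constant $L_\varepsilon>0$ such that
$$\nu\|J\Phi(x^{k+1})-J\Phi(x^k)\|\le\varepsilon+L_\varepsilon t_k\qquad\text{for all } k\ge0.$$
We use this in place of $(H_3)$, which entered only in (\ref{curv}) and (\ref{ratio}).

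Inequality (\ref{curv}) becomes $(1-\sigma)\tau_k\le\varepsilon+L_\varepsilon t_k$. Suppose that $\tau_k\ge a>0$ along a subsequence. Since $t_k\tau_k\to0$, we have $t_k\to0$ along it. Then $(1-\sigma)a\le\varepsilon$ for every $\varepsilon>0$, which is impossible. Hence $\tau_k\to0$, and the proof of Lemma \ref{turn} applies unchanged.

Now assume $(H_4)$, and take $\varepsilon:=\eta^2/(8\theta)$ and $C:=4\theta L_\varepsilon/\eta^2$. The last bound in (\ref{ratio}) becomes $1/2+Ct_{k-1}$. So (\ref{drop}) holds with $-1/2$ in place of $-1$, and the same contradiction follows.
\end{proof}

\begin{remark}
The argument bypasses a step of \cite{LD} that needs further justification. In the proof of Lemma 4.3 there, a positive lower bound for $\|d^k\|/\|d^{k-1}\|$ is inferred from an upper bound for this ratio and from $\sum_k\|d^k\|^{-2}<\infty$. These two facts alone do not imply it. The sequence $a_k:=k(k-2^j+1)$, where $2^j\le k<2^{j+1}$, satisfies $a_k\ge k$ and $a_k/a_{k-1}\le4$, but $a_k/a_{k-1}=2/(k-1)$ for $k=2,4,8,\ldots$. No such lower bound is needed in (\ref{unit}), because the third term carries the same factor $r_k$ as $u^{k-1}$.
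\end{remark}

\section{Final remarks and future directions}

The potential has a simple meaning. By (\ref{ratio}), the direction can keep its length only if the step is long. By (\ref{advance}), a long step increases $\langle x^k,u^k\rangle$, which can never exceed $M$. The inequality $\ln s\le s-1$ puts the two effects on the same scale, and the step length cancels. This inequality also underlies P\'{o}lya's proof of the arithmetic-geometric mean inequality, so (\ref{drop}) can be viewed as a one-step counterpart of the block estimate in \cite{HZ}.

The proof applies to the two-term direction $d^k=\vartheta^k+\beta_kd^{k-1}$ as well, with $\beta_k$ as in (\ref{beta}), if one assumes $\lambda(x^k,d^k)\le-hq_k$ for some fixed $h>0$. In that case $\tau_k\|d^k\|\ge h\eta^2/2$, the last term in (\ref{unit}) is absent, and the upper bound in (\ref{W2}) is not used. This recovers the convergence of the truncated PRP method under sufficient descent and the standard Wolfe conditions, in both the scalar case \cite{Gil} and the vector case \cite{Luc}.

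Like the theorem of \cite{LD}, our results concern sequences that the algorithm does generate. The existence of Wolfe steps is a separate question, treated in \cite[Proposition 3.2]{Luc} for finitely generated cones and in \cite[Proposition 2.3]{Luc2} for general cones. We have not settled whether the upper bound in (\ref{W2}) can be dropped for the three-term direction, or whether a similar potential works for Armijo-type line searches, a case raised in \cite{LD}.

\begin{thebibliography}{99}

\bibitem{Che} W. Cheng, A two-term PRP-based descent method, Numer. Funct. Anal. Optim. \textbf{28}, 1217--1230 (2007).

\bibitem{Gil} J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, SIAM J. Optim. \textbf{2}, 21--42 (1992).

\bibitem{Dru} L. M. Gra\~{n}a Drummond and B. F. Svaiter, A steepest descent method for vector optimization, J. Comput. Appl. Math. \textbf{175}, 395--414 (2005).

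\bibitem{HZ} W. W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. \textbf{16}, 170--192 (2005).

\bibitem{LD} G. Lin and S. Du, A three-term Polak-Ribi\`{e}re-Polyak conjugate gradient method for vector optimization, arXiv:2505.08408 (2025).

\bibitem{Luc} L. R. Lucambio P\'{e}rez and L. F. Prudente, Nonlinear conjugate gradient methods for vector optimization, SIAM J. Optim. \textbf{28}, 2690--2720 (2018).

\bibitem{Luc2} L. R. Lucambio P\'{e}rez and L. F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

\bibitem{Mon} T. Mondal, D. Ghosh, Z.-Y. Peng and Y. Zhao, PRP, HS and LS conjugate gradient methods for interval-valued multiobjective optimization problems, arXiv:2604.24605 (2026).

\bibitem{Nar} Y. Narushima, H. Yabe and J. A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization, SIAM J. Optim. \textbf{21}, 212--230 (2011).

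\bibitem{PR} E. Polak and G. Ribi\`{e}re, Note sur la convergence de m\'{e}thodes de directions conjugu\'{e}es, Rev. Fran\c{c}aise Informat. Recherche Op\'{e}rationnelle \textbf{3}(16), 35--43 (1969).

\bibitem{Pol} B. T. Polyak, The conjugate gradient method in extremal problems, USSR Comput. Math. Math. Phys. \textbf{9}(4), 94--112 (1969).

\bibitem{Pow} M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Numerical Analysis, Lecture Notes in Math. \textbf{1066}, Springer, 122--141 (1984).

\bibitem{Wol} P. Wolfe, Convergence conditions for ascent methods, SIAM Rev. \textbf{11}, 226--235 (1969).

\bibitem{Zha} L. Zhang, W. Zhou and D.-H. Li, A descent modified Polak-Ribi\`{e}re-Polyak conjugate gradient method and its global convergence, IMA J. Numer. Anal. \textbf{26}, 629--640 (2006).

\bibitem{Zou} G. Zoutendijk, Nonlinear programming, computational methods, in: Integer and Nonlinear Programming (J. Abadie, ed.), North-Holland, 37--86 (1970).

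\end{thebibliography}
\end{document}
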